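# Hedging $K$ Memory Horizons: Exact Regret Exponents for Ensembles of Linear Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear regression under drift, for forecasters that run $K$ filters side by side and aggregate their predictions. Which filters should one run, and what does each additional filter buy? We answer both questions for squared loss on bounded data, among all filters whose coefficients are linear in the past labels. These include sliding windows, scheduled restarts and Kalman filters with label-independent covariances. The aggregator is arbitrary, but sees the current input through the filters' predictions, and the dimension is $d\ge4K(K+1)$.

For every such ensemble there are at most $K$ fixed forgetting factors for which exponentially weighted least squares, aggregated by fixed share, has no larger worst-case regret, up to a factor polynomial in $K$ and $\log T$. One grid works for all concave drift budgets above a small threshold. For a known path length $1\le P\le T/d$, measured in prediction units, the optimal regret is therefore
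$$dP\,\Big(\frac{T}{dP}\Big)^{1/(3-2^{1-K})},$$
up to a factor of the same kind. The exponents $1/2,\,2/5,\,4/11,\dots$ connect the classical rate of one linear forecaster to the minimax exponent $1/3$. The upper bounds hold in every dimension and need no stability condition on the iterates. The lower bound rests on a quantitative form of a theorem on locally linearly dependent operators.

## 1 Introduction

A forecaster that has just met a structural break needs a short memory. A few months later it needs a long one again. A practical response is to maintain filters with several memories and let recent losses decide among them. Wang, Goude and Yao (2026) use this design in MELO, which aggregates exponentially weighted least-squares (EWLS) corrections of a pool of base forecasts. On French electricity load around the COVID-19 lockdown, their aggregate has a lower overall error than every one of its filters.

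Their analysis does not capture this benefit. It compares the aggregate with the best single horizon and, assuming bounded iterates, gives regret of order $\sqrt{dTP}$ against coefficient paths of length $P$. One well-tuned filter has the same guarantee, so the other filters serve only to tune it. Algorithms built on many restarted learners reach the better rate $T^{1/3}P^{2/3}$. This leaves open what $K$ fixed horizons can achieve, where they should be placed, and whether $K$ filters of another kind would do better.

We show that one explicit function of the grid answers these questions. It bounds the regret of an EWLS bank from above. For a suitable grid, it also bounds from below the regret of any ensemble of $K$ linear filters, once $d\ge4K(K+1)$.

**Contributions.** All results concern squared loss with bounded inputs and labels. Drift is measured by its effect on predictions.

- We give a pathwise regret bound for a bank of clipped EWLS filters under fixed share, in terms of the gaps between its horizons. The filters are never restarted, and no bounded-iterate or excitation condition is needed (Theorem 1).
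- We prove that these banks are optimal among all ensembles of $K$ linear filters, up to a factor $CK^8\log^7T$, when $d\ge4K(K+1)$. This holds simultaneously for all concave drift budgets above a small threshold (Theorems 2 and 3).
- In the same regime we determine the regret exponent for every $K$ and every $p$-variation budget with $0\le p\le1$, together with a grid that attains it. For a known path length, two horizons already beat the square-root rate, and $\lceil\log_2\log T\rceil$ horizons are minimax up to logarithms (Corollary 4).

## 2 Related Work

**Discounted least squares.** Yuan and Lamperski (2020), Jacobsen and Cutkosky (2024), Xie et al. (2026) and Wang, Goude and Yao (2026) aggregate over forgetting factors and obtain square-root bounds. The bound of Jacobsen and Cutkosky is optimal for their loss-based measure of drift. Ahn et al. (2024) and Xie et al. convert discounted regret at one discount factor into dynamic regret. Our upper bound extends this conversion to several discount factors used together.

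**Fast rates for curved losses.** Baby and Wang (2021) established the rate $T^{1/3}P^{2/3}$ for exp-concave losses. Its dependence on the dimension was improved by Zhang, Zhao and Sugiyama (2025) and by Wang, Zhao and Zhou (2026). Li et al. (2026) obtain the sharp factor $d^{1/3}$ for Euclidean path length. We use a smaller seminorm, for which the sharp factor is $d^{2/3}$. Zhang et al. (2026) obtain the exponent $p/(p+2)$ for a related $p$-variation in portfolio selection. We borrow the idea of covering time fractionally by windows whose comparators average to the target path; see Wang, Zhao and Zhou (2026) and the switching reduction described in Li et al. (2026, Section 2). Here only $K$ window shapes are available.

**The size of an online ensemble.** Standard ensembles keep at least logarithmically many learners (Hazan and Seshadhri, 2009; Zhang, Lu and Zhou, 2018). György, Linder and Lugosi (2012) trade ensemble size against tracking regret. The closest result is that of Lu and Hazan (2022), who obtain $\tilde O(T^{1/3+\epsilon}P^{2/3}/\epsilon)$ for exp-concave losses with $O(\epsilon^{-1}\log\log T)$ learners. For regression, we need $O(1/\epsilon)$ filters, or $\lceil\log_2(1/\epsilon)\rceil$ when $P$ is known. Their impossibility result concerns one proof technique. We know of no published lower bound in terms of $K$ that covers all linear base learners and all aggregators.

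**Linear and nonlinear estimation.** A single linear smoother is suboptimal on bounded-variation classes, both offline (Donoho and Johnstone, 1998) and online (Baby and Wang, 2019). Local selection among many bandwidths removes the polynomial loss (Lepski, Mammen and Spokoiny, 1997). Our exponents describe the stages in between. The optimal grid resembles those of batched bandits (Perchet et al., 2016).

**Locally linearly dependent operators.** If $n$ operators map every vector to a linearly dependent family, then a nontrivial combination of them has rank less than $n$ (Brešar and Šemrl, 1999; see de Seguins Pazzis, 2013). Lemma B.1 is an approximate Gaussian version. Its proof counts zeros along Gaussian circles, a device we take from Kane (2011).

## 3 Methodology

In round $t\le T$ the forecaster sees $z_t\in\mathbb R^d$, predicts $\hat y_t$, and then observes $y_t$. In forecast combination, $z_t$ collects the rescaled base forecasts and a constant. The following procedure is a variant of MELO. It refreshes the ridge term and uses fixed share in place of MLpol.

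**Grid design.** Let $\mathcal D=\{d\,4^i:i\ge0,\ d\,4^i\le T\}$. A *grid* is a set $H=\{h_1<\dots<h_K\}\subseteq\mathcal D\setminus\{d\}$. Put
$$h_0=d,\qquad \varepsilon_k=\sqrt{d/h_k}\quad(0\le k\le K).$$
The number $\varepsilon_k$ is the noise level of a least-squares fit to $h_k$ observations.

**Step 1. EWLS experts.** For each $h\in H$, let $\gamma=1-1/h$ and $\lambda=T^{-7}$. Starting from $A_0=\lambda I$ and $b_0=0$, set
$$w_t=A_{t-1}^{-1}b_{t-1},\qquad A_t=\gamma A_{t-1}+z_tz_t^\top+\lambda e_{i(t)}e_{i(t)}^\top,\qquad b_t=\gamma b_{t-1}+y_tz_t .$$
Here $i(t)$ cycles through $1,\dots,d$, which keeps the ridge from decaying (compare Gay, 1996). Expert $k$ predicts $\check y_{t,k}$, the value $z_t^\top w_t$ for $h=h_k$ clipped to $[-1,1]$.

**Step 2. Fixed-share aggregation.** Following Herbster and Warmuth (1998), start from uniform weights, predict $\hat y_t=\sum_k\pi_{t,k}\check y_{t,k}$, and update
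$$\pi_{t+1,k}=\Big(1-\frac1T\Big)\frac{\pi_{t,k}\,e^{-(\check y_{t,k}-y_t)^2/8}}{\sum_j\pi_{t,j}\,e^{-(\check y_{t,j}-y_t)^2/8}}+\frac1{KT}.$$
Call this forecaster $\mathcal A_H$. For the empty grid it predicts $0$.

**Implementation and complexity.** Each expert makes two rank-one updates, so a round costs $O(Kd^2)$ arithmetic operations.

## 4 Theoretical guarantee

The upper bound is proved in Appendix A and the lower bound in Appendix B. The letters $C,c$ denote positive universal constants.

**Setup.** Let $T\ge100$, $1\le d\le T$ and $\Lambda=\log T$. For a comparator path $u_{1:T}$, define
$$\mathrm{Reg}(u)=\sum_{t=1}^T\big[(\hat y_t-y_t)^2-(z_t^\top u_t-y_t)^2\big],\qquad |v|_Z=\max_{s\le T}|z_s^\top v|,\qquad \delta_t=|u_t-u_{t-1}|_Z .$$

**Assumptions.** A sequence is *admissible* if $\|z_t\|_2\le1$, $|y_t|\le1$ and $\|u_t\|_2\le T$ for all $t$. In particular $\delta_t\le\|u_t-u_{t-1}\|_2$.

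A *budget* is a pair $(f,V)$. The function $f$ is concave and nondecreasing on $[0,\infty)$, with $f(0)=0$ and $f>0$ elsewhere, and
$$V\ge2\Lambda f\big(1/(2\Lambda)\big).\tag{1}$$
Path length is the case $f(x)=x$, where (1) reads $V\ge1$. The number of breaks is the case $f(x)=\mathbf 1\{x>0\}$, where it reads $V\ge2\Lambda$. Write $R(\mathcal A;f,V)$ for the supremum of the expected regret of a forecaster $\mathcal A$ over admissible sequences with $\sum_{t\ge2}f(\delta_t)\le V$.

For a grid of size $K$, define
$$\Psi_H(f,V)=T\varepsilon_K^2+\sum_{k=0}^{K-1}\varepsilon_k^2\min\Big\{T,\ \frac{h_{k+1}V}{f(\varepsilon_k)}\Big\}.$$
The first term is the noise of the slowest filter. Each other term is the cost of a gap. A move of size $\varepsilon_k$ biases filter $k+1$ for about $h_{k+1}$ rounds, during which the forecaster falls back on filter $k$ and pays $\varepsilon_k^2$ per round. The budget allows $V/f(\varepsilon_k)$ such moves.

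**Multi-scale tracking.**

**Theorem 1 (Regret of a grid).** *For every grid $H$ of size $K$ and every admissible sequence, $\mathcal A_H$ satisfies*
$$\mathrm{Reg}(u)\le C\Lambda\bigg[T\varepsilon_K^2+\sum_{k=0}^{K-1}\varepsilon_k^2\min\Big\{T,\ h_{k+1}\sum_{t=2}^T\log\Big(1+\frac{\delta_t}{\varepsilon_k}\Big)\Big\}\bigg].$$
*Consequently $R(\mathcal A_H;f,V)\le C\Lambda^2\,\Psi_H(f,V)$ for every budget.*

For one horizon and path length $P$, the bracket is at most $dT/h+hP$. This is the trade-off of Wang, Goude and Yao (2026), now without a condition on the iterates.

**Ensembles of linear filters.** A *linear ensemble of size $K\ge1$* is a forecaster of the following form, with all maps measurable.

1. From $z_{1:t-1}$ and an independent random seed, it chooses matrices $L_t^{(1)},\dots,L_t^{(K)}\in\mathbb R^{d\times(t-1)}$ and a subspace $O_t\subseteq\mathbb R^d$ of dimension at most $d/4$.
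2. Its filters have coefficients $w_t^{(k)}=L_t^{(k)}y_{1:t-1}$.
3. Its forecast is any function of the entire past, the seed, the $K$ predictions $z_t^\top w_t^{(k)}$, and the projection of $z_t$ on $O_t$.

The subspace $O_t$ accommodates warm starts and a limited number of raw forecasts. The filters may be replaced in every round, and the outer rule has unlimited memory and computation. The class contains $\mathcal A_H$ for $|H|\le K$. It also contains banks of sliding windows, restarted ridge regressions, unprojected gradient descents and Kalman filters, provided their schedules, steps and covariances do not depend on the labels.

**Theorem 2 (Lower bound).** *Let $d\ge4K(K+1)$. For every linear ensemble $\mathcal E$ of size $K$ there is a grid $H$ with $|H|\le K$ such that, for every budget,*
$$R(\mathcal E;f,V)\ge c\,K^{-8}\Lambda^{-5}\,\Psi_H(f,V).$$

The grid depends on the ensemble but not on the budget. Theorems 1 and 2 together give the main result.

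**Theorem 3 (Fixed forgetting matches every linear ensemble).** *Let $d\ge4K(K+1)$. For every linear ensemble $\mathcal E$ of size $K$ there is a grid $H$ with $|H|\le K$ such that, for all budgets simultaneously,*
$$R(\mathcal A_H;f,V)\le CK^8\Lambda^7\,R(\mathcal E;f,V).$$

Some condition on $d$ and $O_t$ is needed. If the quantities in item 3 determine $z_t$, the outer rule can carry out the regression by itself.

## 5 Choosing the memory horizons

Fix $p\in[0,1]$ and take $f(x)=x^p$, with $0^0=0$. Put
$$N=\frac Td,\qquad q=\frac2{p+2},\qquad s_k=\sum_{i=0}^{k-1}\Big(1-\frac p2\Big)^i,\qquad \nu_K=\frac1{1+s_K}.$$
Write $\approx$ for equality up to factors polynomial in $K$ and $\Lambda$. Horizons are rounded down into $\mathcal D$, and repeated values among $h_0,\dots,h_K$ are removed. Appendix C proves the following.

**Corollary 4 (Exact exponents).** *Let $(2\Lambda)^{1-p}\le V\le N$.*

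*(a) The minimax regret over all forecasters is $R^*(V)\approx dV(N/V)^{p/(p+2)}$.*

*(b) If $d\ge4K(K+1)$, then over linear ensembles of size $K$,*
$$\inf_{\mathcal E}R(\mathcal E;f,V)\approx dV\,(N/V)^{\nu_K}.$$
*The grid $h_k=d(N/V)^{\nu_Ks_k}$ attains this rate.*

*(c) If $d\ge4K(K+1)$ and $V$ is unknown, then*
$$\inf_{\mathcal E}\ \sup_V\ \frac{R(\mathcal E;f,V)}{R^*(V)}\approx N^{q^2/(K+q)}.$$
*The geometric grid $h_k=dN^{kq/(K+q)}$ attains this ratio.*

*The upper bounds in (b) and (c) hold for every $d$.*

The first values of $\nu_K$ are as follows.

| Budget | $K=1$ | $K=2$ | $K=3$ | $K=4$ | General $K$ | All forecasters |
|---|---|---|---|---|---|---|
| Path length | $1/2$ | $2/5$ | $4/11$ | $8/23$ | $1/(3-2^{1-K})$ | $1/3$ |
| Number of breaks | $1/2$ | $1/3$ | $1/4$ | $1/5$ | $1/(K+1)$ | $0$ |

For path length, $\nu_K-1/3$ lies between $2^{1-K}/9$ and $2^{-K}/3$. Hence $\lceil\log_2\Lambda\rceil$ horizons are minimax up to logarithms when $V$ is known. Conversely, fix $\iota\in(0,1)$ and suppose that $N/V=T^{\Omega(1)}$ and $d\ge4K(K+1)$. Then every linear ensemble with $K\le(1-\iota)\log_2\Lambda$ loses a factor $\exp(\Omega(\Lambda^\iota))$, which exceeds every power of $\log T$.

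Geometric spacing, as used in MELO, is thus optimal for abrupt breaks and for an unknown amount of drift. For a known path length, the optimal grid is denser at long memories. With three filters, its horizons are $d$ times the powers $4/11$, $6/11$ and $7/11$ of $N/V$.

## 6 Conclusion

When $d\ge4K(K+1)$, the best worst-case performance of $K$ linear filters under concave drift budgets is described by a grid of at most $K$ memory lengths, up to factors polynomial in $K$ and $\log T$. Fixed exponential forgetting with fixed share attains that performance.

The lower bound does not cover filters that tune their gains from the labels, or whose coefficients depend on the current input. It also does not cover an outer rule that sees all of $z_t$. We have not optimised the powers of $K$ and $\log T$, and we make no claim about MLpol. Budgets with $p>1$, higher-order smoothness and the range $K<d<4K(K+1)$ remain open.

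## Appendix A. Proofs for the pathwise upper bound

There are three steps. The aggregate first inherits small discounted regret at each horizon of the grid. This lets it track a smooth path under slowly growing weights. We then write an arbitrary comparator as an exact weighted average of such paths.

Throughout, $\ell_t(v)=(z_t^\top v-y_t)^2$, $\hat\ell_t=(\hat y_t-y_t)^2$ and $|v|=|v|_Z$. Theorem 1 is trivial for the empty grid, so let $K\ge1$.

### A.1 Discounted regret at every horizon

**Lemma A.1.** *There is $\beta$ with $4d\le\beta\le Cd\Lambda$ such that, for all $h\in H$, $\gamma=1-1/h$, $t\le T$ and $\|v\|_2\le15T^3$,*
$$\sum_{s\le t}\gamma^{t-s}\big(\hat\ell_s-\ell_s(v)\big)\le\beta .$$

*Proof.* We use twice that a discounted sum $\sum_{s\le t}\gamma^{t-s}a_s$ is a convex combination of the sums $\sum_{s=r}^ta_s$, $1\le r\le t$.

Let $h=h_k$ and let $\check\ell_s$ be the loss of expert $k$. The function $x\mapsto e^{-x^2/8}$ is concave on $[-2,2]$, so
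$$\pi_{s+1,k}\ge(1-1/T)\,\pi_{s,k}\,e^{(\hat\ell_s-\check\ell_s)/8}.$$
All weights lie in $[1/(KT),1]$, and $(1-1/T)^T\ge1/4$. Thus the sum of $\hat\ell_s-\check\ell_s$ over any interval is at most $8\log(4KT)$. The same bound holds for its discounted sum.

Next put $F_0(w)=\lambda\|w\|_2^2$ and $F_s(w)=\gamma F_{s-1}(w)+\ell_s(w)+\lambda(e_{i(s)}^\top w)^2$. With $F_s^*=\min F_s$, we have $F_{s-1}(w)=F_{s-1}^*+\|w-w_s\|_{A_{s-1}}^2$. Let $q_s=z_s^\top(\gamma A_{s-1})^{-1}z_s$. Minimising $\gamma F_{s-1}+\ell_s$ gives
$$F_s^*\ge\gamma F_{s-1}^*+\frac{\ell_s(w_s)}{1+q_s}.$$
Clipping ensures $\check\ell_s\le\min\{4,\ell_s(w_s)\}$. Since $\det A_s\ge\gamma^d(1+q_s)\det A_{s-1}$,
$$\check\ell_s\le\frac{\ell_s(w_s)}{1+q_s}+\frac{4q_s}{1+q_s}\le F_s^*-\gamma F_{s-1}^*+4\log\frac{\det A_s}{\det A_{s-1}}+4d\log\frac1\gamma .$$
The cyclic ridge and $h\ge4d$ give $A_s\succeq\lambda\gamma^dI\succeq\frac34\lambda I$. Also $A_s\preceq3TI$ and $h\log(1/\gamma)\le2$. Therefore
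$$\sum_{s\le t}\gamma^{t-s}\check\ell_s\le F_t^*+4d\log(4T/\lambda)+8d .$$
Finally, $F_t^*\le F_t(v)\le\sum_{s\le t}\gamma^{t-s}\ell_s(v)+\lambda(T+1)\|v\|_2^2$, and the last term is at most $450$. ∎

### A.2 Tracking under slowly growing weights

**Lemma A.2.** *Let $h\in H$. Let $\psi_s>0$ satisfy $\psi_{s+1}\le(1+\frac1{2h})\psi_s$, and let $\|v_s\|_2\le3T^2$. Then*
$$\sum_{s\le T}\psi_s\big(\hat\ell_s-\ell_s(v_s)\big)\le\beta\psi_1+\frac\beta h\sum_{s\le T}\psi_s+2h^2\sum_{s<T}\psi_s|v_{s+1}-v_s|^2 .$$

*Proof.* Put $\mu_T=\psi_T$ and $\xi_T=v_T$. For $t<T$, put
$$\mu_t=\psi_t-\gamma\psi_{t+1}\ge\frac{\psi_t}{2h},\qquad \xi_t=v_t-\frac{\gamma\psi_{t+1}}{\mu_t}(v_{t+1}-v_t).$$
Then $\|\xi_t\|_2\le15T^3$ and $\mu_t\xi_t=\psi_tv_t-\gamma\psi_{t+1}v_{t+1}$. Telescoping gives
$$\sum_{t\ge s}\mu_t\gamma^{t-s}=\psi_s,\qquad\sum_{t\ge s}\mu_t\gamma^{t-s}\xi_t=\psi_sv_s .$$
Apply Lemma A.1 at time $t$ to $\xi_t$, multiply by $\mu_t$, and sum over $t$. The bias–variance identity yields
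$$\sum_s\psi_s\big(\hat\ell_s-\ell_s(v_s)\big)\le\beta\sum_t\mu_t+\sum_sJ_s(z_s),\qquad J_s(z)=\sum_{t\ge s}\mu_t\gamma^{t-s}\big(z^\top(\xi_t-v_s)\big)^2 .$$
Here $\sum_t\mu_t\le\psi_1+h^{-1}\sum_t\psi_t$, and $J_T=0$. For $s<T$, separate the term $t=s$ and recentre the others at their mean $v_{s+1}$:
$$J_s(z)=\gamma J_{s+1}(z)+\frac{\gamma\psi_{s+1}\psi_s}{\mu_s}\big(z^\top(v_{s+1}-v_s)\big)^2 .$$
The fraction is at most $2h\psi_s$. Hence $J_s(z_s)\le2h\sum_{s\le t<T}\gamma^{t-s}\psi_t|v_{t+1}-v_t|^2$. Summing over $s$ finishes the proof. ∎

### A.3 Splitting a comparator across the horizons

Put $\omega_0=\chi_0=0$. For $1\le k\le K$ and real $s$, define
$$\omega_k(s)=\frac1T+\sum_{r=2}^T\delta_r\,e^{-|s-r|/(32h_k)},\qquad\chi_k(s)=\frac{\omega_k(s)}{\varepsilon_{k-1}} .$$
Thus $\chi_k$ compares the drift seen by filter $k$ with the noise of filter $k-1$. Since $\omega_{k+1}\ge\omega_k$ and $\varepsilon_k\le\varepsilon_{k-1}/2$, we have $\chi_{k+1}\ge2\chi_k$.

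Let $Q_k=(1+\chi_k)^{-2}$ for $0\le k\le K$, let $Q_{K+1}=0$, and put $\psi_k=Q_k-Q_{k+1}$. The weights $\psi_0(s),\dots,\psi_K(s)$ are positive and sum to one.

**Lemma A.3.** *There are paths $v_0,\dots,v_K$ with $\|v_k(s)\|_2\le3T^2$ such that*
$$\sum_{k=0}^K\psi_k(s)v_k(s)=u_s,\qquad|v_k(s)-u_s|\le3\big(\omega_k(s)+\varepsilon_k\big).$$
*For $k\ge1$ and $s<T$, moreover,*
$$\psi_k(s+1)\le\Big(1+\frac1{2h_k}\Big)\psi_k(s),\qquad|v_k(s+1)-v_k(s)|\le\frac{6(\omega_k(s)+\varepsilon_k)}{h_k}.$$

*Proof.* Let $\bar u_0=u$. For $k\ge1$, let $\gamma_k=1-1/h_k$, $\bar u_k(1)=u_1$ and $\bar u_k(s+1)=\gamma_k\bar u_k(s)+(1-\gamma_k)u_s$. Then $u_s-\bar u_k(s)=\sum_{2\le r\le s}\gamma_k^{s-r}(u_r-u_{r-1})$, so
$$|u_s-\bar u_k(s)|\le\omega_k(s),\qquad|\bar u_k(s+1)-\bar u_k(s)|\le\omega_k(s)/h_k.\tag{2}$$
Set $v_K=\bar u_K$. For $k<K$, set $v_k=\bar u_k+c_k(\bar u_k-\bar u_{k+1})$, where
$$c_k=\frac{Q_{k+1}}{\psi_k}=\frac{(1+\chi_k)^2}{(\chi_{k+1}-\chi_k)(2+\chi_k+\chi_{k+1})}\le\frac{1+\chi_k}{\chi_{k+1}} .$$
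Then $\psi_kv_k=Q_k\bar u_k-Q_{k+1}\bar u_{k+1}$, and the sum over $k$ telescopes to $u$.

The bound on $c_k$ gives
$$c_k\,\omega_{k+1}\le(1+\chi_k)\varepsilon_k\le\varepsilon_k+\omega_k.\tag{3}$$
By (2), $|\bar u_k-\bar u_{k+1}|\le2\omega_{k+1}$. Together with (3), this proves the bound on $|v_k-u|$. Since $\chi_{k+1}\ge1/T$, we have $c_k\le T+\frac12$, and so $\|v_k\|_2\le3T^2$.

Now let $1\le k<K$ and $\zeta=1/(32h_k)$. The logarithms of $\chi_k$, $\chi_{k+1}$, $1+\chi_k$, $1+\chi_{k+1}$ and $2+\chi_k+\chi_{k+1}$ are $\zeta$-Lipschitz in $s$. The logarithm of $\chi_{k+1}-\chi_k$ is $3\zeta$-Lipschitz, because $\chi_{k+1}+\chi_k\le3(\chi_{k+1}-\chi_k)$. Thus $\log c_k$ is $6\zeta$-Lipschitz and $\log\psi_k$ is $8\zeta$-Lipschitz. In one step, $c_k$ and $\psi_k$ therefore change by a relative amount of at most $1/(2h_k)$.

Using (2), with the right side evaluated at $s$,
$$|v_k(s+1)-v_k(s)|\le\frac{\omega_k}{h_k}+2c_k\cdot\frac{2\omega_{k+1}}{h_k}+\frac{c_k}{2h_k}\cdot2\omega_{k+1}.$$
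By (3), this is at most $6(\omega_k+\varepsilon_k)/h_k$. For $k=K$, the claims follow from (2) and $\psi_K=(1+\chi_K)^{-2}$. ∎

### A.4 Proof of Theorem 1

The paths $v_k$ average exactly to $u$, so
$$\mathrm{Reg}(u)=\sum_{k,s}\psi_k(s)\big[\hat\ell_s-\ell_s(v_k(s))\big]+\sum_{k,s}\psi_k(s)\big(z_s^\top(v_k(s)-u_s)\big)^2 .$$
For $k=0$, the square bracket is at most $4=4\varepsilon_0^2$. For $k\ge1$, apply Lemmas A.2 and A.3, noting that $\beta/h_k\le C\Lambda\varepsilon_k^2$. This gives
$$\mathrm{Reg}(u)\le\beta+C\Lambda\sum_s\sum_{k=0}^K\psi_k(s)\big(\varepsilon_k^2+\omega_k(s)^2\big).$$
For $k<K$, we have $\psi_k\le1-Q_{k+1}\le2\min\{1,\chi_{k+1}\}$. For $k\ge1$, we have $\psi_k\omega_k^2\le\varepsilon_{k-1}^2\chi_k^2Q_k\le\varepsilon_{k-1}^2\min\{1,\chi_k\}$. Since $T\varepsilon_K^2\ge d$,
$$\mathrm{Reg}(u)\le C\Lambda\Big[T\varepsilon_K^2+\sum_{k<K}\varepsilon_k^2\sum_s\min\{1,\chi_{k+1}(s)\}\Big].$$

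The inner sum is at most $T$. Comparison with an integral shows that $\sum_{j\in\mathbb Z}\min\{1,xe^{-|j|/m}\}\le Cm\log(1+x)$ for $m\ge1$ and $x\ge0$. As $\min\{1,\cdot\}$ is subadditive, the inner sum is also at most
$$\frac1{\varepsilon_k}+Ch_{k+1}\sum_r\log\Big(1+\frac{\delta_r}{\varepsilon_k}\Big).$$
The terms $1/\varepsilon_k$ contribute $\sum_k\varepsilon_k\le2$, which is absorbed by $T\varepsilon_K^2$. This proves the first claim.

For the second, $\delta_r/\varepsilon_k\le2T^{3/2}$. Concavity and monotonicity of $f$ give
$$\log(1+\delta_r/\varepsilon_k)\le C\Lambda\min\{1,\delta_r/\varepsilon_k\}\le C\Lambda\,f(\delta_r)/f(\varepsilon_k).\qquad∎$$

**Remark A.1 (Raw forecasts).** The $d$ coordinates of $z_t$ may be added to the fixed-share pool, as in MELO. This replaces $8\log(4KT)$ by $8\log(4(K+d)T)$ in Lemma A.1. Theorem 1 still holds, and the aggregate is then within $C\Lambda$ of each raw forecast on every interval.

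## Appendix B. Proofs for the lower bound

Under a Gaussian design, no outer rule can beat the best vector in the span of the filters. We first show that if this span is usually close to the truth, then one fixed combination of the filters is accurate outside a few directions. We then show that combinations accurate at separated scales are linearly independent. So $K$ filters serve at most $K$ such scales, and these scales form the grid.

### B.1 Approximate local linear dependence

Write $\Pi_S^\perp$ for the orthogonal projection onto $S^\perp$.

**Lemma B.1.** *Let $M_0,\dots,M_K$ be real $d\times m$ matrices, and let $g\sim\mathcal N(0,I_m)$. Put*
$$S(g)=\mathrm{span}\{M_1g,\dots,M_Kg\},\qquad D^2=\mathbb E\,\mathrm{dist}\big(M_0g,S(g)\big)^2 .$$
*There are numbers $c_1,\dots,c_K$ and a subspace $S$ of dimension at most $K$ such that*
$$\Big\|\Pi_S^\perp\Big(M_0-\sum_{k=1}^Kc_kM_k\Big)\Big\|_F\le26K^2D .$$

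*Proof.* Let $j=\max_g\dim S(g)$. If $j=0$, then $D=\|M_0\|_F$ and we are done. Otherwise relabel so that the Gram determinant $G(g)$ of $M_1g,\dots,M_jg$ is a nonzero polynomial. It is homogeneous of degree $2j$.

On the open set $\Omega=\{G\ne0\}$, which has full measure, these $j$ vectors form a basis of $S(g)$. By Cramer's rule,
$$r(g):=\Pi^\perp_{S(g)}M_0g=M_0g-\sum_{k\le j}c_k(g)M_kg=\frac{U(g)}{G(g)}\qquad(g\in\Omega).$$
Here the $c_k$ are smooth, and $U$ is a homogeneous vector polynomial of degree $2j+1$. In the Jacobian $\nabla r$, the terms containing derivatives of the $c_k$ have range in $S(g)$. Hence
$$\Pi^\perp_{S(g)}\nabla r(g)=\Pi^\perp_{S(g)}\Big(M_0-\sum_{k\le j}c_k(g)M_k\Big).$$
It suffices to find $g\in\Omega$ with $\|\nabla r(g)\|_F\le26K^2D$. If $D=0$, then $r$ vanishes on $\Omega$, so assume $D>0$.

Fix $g\in\Omega$ and $g'\in\mathbb R^m$, and put $g_\phi=g\cos\phi+g'\sin\phi$. The curve $\Gamma(\phi)=r(g_\phi)$ is smooth outside finitely many points of $[0,2\pi)$. Expanding $U(g_\phi)$ in monomials of $\cos\phi$ and $\sin\phi$ shows that $\Gamma$ lies in a subspace of dimension at most $2j+2\le4K$.

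Let $\Gamma_i$ be its coordinates in an orthonormal basis of that subspace. If $\Gamma_i$ is not constant, then clearing the denominator in $\Gamma_i(\phi)=x$ gives a nonzero trigonometric polynomial of degree at most $2j+1$. So there are at most $4j+2\le6K$ solutions. By change of variables,
$$\int_0^{2\pi}\|\Gamma'\|_2\,\mathbf 1\{\|\Gamma\|_2\le2D\}\,d\phi\le\sum_i\int_0^{2\pi}|\Gamma_i'|\,\mathbf 1\{|\Gamma_i|\le2D\}\,d\phi\le4K\cdot6K\cdot4D .$$

Now take $g,g'$ independent and standard Gaussian. For each $\phi$, the pair $(g_\phi,\partial_\phi g_\phi)$ has the law of $(g,g')$. Taking expectations gives
$$2\pi\,\mathbb E\big[\|\nabla r(g)g'\|_2\,\mathbf 1\{\|r(g)\|_2\le2D\}\big]\le96K^2D .$$
For any fixed matrix $M$, the singular value decomposition and concavity of the square root give $\mathbb E\|Mg'\|_2\ge\sqrt{2/\pi}\,\|M\|_F$. By Markov's inequality, $\|r(g)\|_2\le2D$ with probability at least $3/4$. Some $g\in\Omega$ therefore satisfies
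$$\|\nabla r(g)\|_F\le\frac{96K^2D}{2\pi\cdot\frac34\cdot\sqrt{2/\pi}}\le26K^2D.\qquad∎$$

### B.2 Test instances

Let $T_0=\max\mathcal D>T/4$, and note that $|\mathcal D|\le\Lambda$. For each $n\in\mathcal D$, partition $\{1,\dots,T_0\}$ into consecutive *blocks* of length $n$. Put
$$b=\sqrt{40\Lambda},\qquad\sigma=\frac1{2b},\qquad\alpha=\frac1{2\Lambda b^2}.$$

An *instance* $(a,n,W)$ consists of an amplitude $a\in(0,1]$, a length $n\in\mathcal D$, and a block $W$ of length $\tau\ge n$. Let $\mathcal B$ be the set of blocks of length at least $n$ that meet $W$. Then $|\mathcal B|\le\Lambda\tau/n$. Draw independent $x_t,g_B\sim\mathcal N(0,I_d)$ and $\zeta_t\sim\mathcal N(0,1)$. For $t\le T_0$, set
$$\theta_t=\frac{\alpha a}{\sqrt d}\sum_{B\in\mathcal B:\,t\in B}g_B,\qquad y_t=x_t^\top\theta_t+\sigma\zeta_t,\qquad z_t=\frac{x_t}{b\sqrt d},\qquad u_t=b\sqrt d\,\theta_t .$$
After $T_0$, take $z_t=0$ and $y_t=0$, and keep $u_t$ constant.

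We extend forecasters to inadmissible inputs in any way that preserves their form, and clip their output to $[-1,1]$. This does not increase regret on admissible sequences, and a linear ensemble remains one.

Call $\tau\in\mathcal D$ *feasible* for $(a,n)$ and a budget if $\tau\ge n$ and
$$(\tau/n)\,2\Lambda f\big(a/(2\Lambda)\big)\le V .$$
By (1), $\tau=n$ is feasible. The largest feasible $\tau$ satisfies
$$\tau\ge\frac1{8\Lambda}\min\Big\{T,\frac{nV}{f(a)}\Big\}.\tag{4}$$

**Lemma B.2.** *If the length of $W$ is feasible, then under the instance $(a,n,W)$ every forecaster $\mathcal A$ satisfies*
$$\sum_{t\in W}\mathbb E(\hat y_t-x_t^\top\theta_t)^2\le C\,R(\mathcal A;f,V).$$

*Proof.* Let $\mathcal G$ be the event that all coordinates of the $x_t$ and $g_B$, all $\zeta_t$, and all ratios $x_t^\top g_B/\|x_t\|_2$ are at most $b$ in absolute value. These are at most $6T^2$ standard Gaussian variables, so $\mathbb P(\mathcal G^c)\le12T^{-18}$.

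On $\mathcal G$, we have $\|z_t\|_2\le1$ and $\|u_t\|_2\le\sqrt d/2$. Each block contributes to $u$ a vector of seminorm at most $\alpha ab^2=a/(2\Lambda)$. Hence $|y_t|\le\frac12+\sigma b=1$. Since $f$ is subadditive,
$$\sum_tf(\delta_t)\le2|\mathcal B|\,f\big(a/(2\Lambda)\big)\le V .$$
So on $\mathcal G$ the sequence is admissible and within budget.

The labels have uniformly bounded fourth moments. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $CT\,\mathbb P(\mathcal G^c)^{1/2}\le C$ to the expected regret. Round $t\le T_0$ has expected regret $\mathbb E(\hat y_t-x_t^\top\theta_t)^2$, and later rounds have nonnegative regret. The sum in the statement is thus at most $R(\mathcal A;f,V)+C$.

Finally, $R(\mathcal A;f,V)\ge1$. To see this, take $z_1=e_1$, the less favourable label $y_1=\pm1$, the constant path $y_1e_1$, and zero data afterwards. ∎

### B.3 Scales that an ensemble resolves

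Fix a linear ensemble $\mathcal E$ of size $K$, with $d\ge4K(K+1)$. Let
$$S_t=O_t+\mathrm{span}\{w_t^{(1)},\dots,w_t^{(K)}\},\qquad D_t=\mathrm{dist}(\theta_t,S_t).$$
Condition on the past, the seed and all $g_B$. The forecast then depends on $x_t$ only through its projection on $S_t$. The orthogonal component of $x_t$ is independent of that projection, and is centred with identity covariance on $S_t^\perp$. Therefore
$$\mathbb E(\hat y_t-x_t^\top\theta_t)^2\ge\mathbb ED_t^2.\tag{5}$$

Put $\kappa=1/(600K^{7/2})$. Say that $(a,n)$ is *resolved* if, for some $\tau\in\mathcal D$ with $\tau\ge n$,
$$\frac1{T_0}\sum_{W:\,|W|=\tau}\ \sum_{t\in W}\mathbb E_{(a,n,W)}D_t^2\le\kappa^2\alpha^2a^2.\tag{6}$$
This definition involves no budget.

If $(a,n)$ is not resolved, then (6) fails for the largest feasible $\tau$ of any budget. Some block $W$ of that length then has $\sum_{t\in W}\mathbb ED_t^2\ge\tau\kappa^2\alpha^2a^2$. By (4), (5) and Lemma B.2,
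$$R(\mathcal E;f,V)\ge c\,K^{-7}\Lambda^{-5}\,a^2\min\Big\{T,\frac{nV}{f(a)}\Big\}\quad\text{for every budget.}\tag{7}$$

**Lemma B.3.** *Let $(a_j,n_j)$ be at most $K+1$ resolved pairs. There are a vector space of dimension at most $K$, elements $F_j$ of it, and linear functionals $\varphi_n$, $n\in\mathcal D$, such that*
$$|\varphi_n(F_j)-1|\le\frac1{8K}\ \text{ if }n\ge n_j,\qquad|\varphi_n(F_j)|\le\frac1{8K}\ \text{ if }n\le d/a_j^2 .$$

*Proof.* **A common round and design.** Let $\tau_j$ witness (6) for pair $j$. Draw $t$ uniformly from $\{1,\dots,T_0\}$. Let test $j$ be the instance $(a_j,n_j,W_j)$, where $W_j$ is the block of length $\tau_j$ containing $t$. The triple $\Xi=(t,x_{1:t-1},\text{seed})$ has the same law under all tests. By (6) and Markov's inequality, with probability at least $1/2$,
$$\sum_j\frac{\mathbb E_j[D_t^2\mid\Xi]}{\alpha^2a_j^2}\le2(K+1)\kappa^2\le4K\kappa^2.\tag{8}$$

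Let $X_n$ be the $(t-1)\times d$ matrix whose row $s$ is $x_s^\top$ if $s$ and $t$ lie in the same block of length $n$, and is zero otherwise. A standard Gaussian matrix with at most $n$ rows and $d$ columns has operator norm above $\sqrt n+\sqrt d+b$ with probability at most $e^{-b^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). So with probability greater than $1/2$,
$$\|X_n\|_{\mathrm{op}}\le2b\sqrt n\quad\text{for all }n\in\mathcal D.\tag{9}$$
Fix a value of $\Xi$ satisfying (8) and (9). This fixes $O_t$ and the matrices $L_t^{(k)}$, which are now the same for all tests.

**Fixed combinations.** Under test $j$, both $\theta_t$ and $y_{1:t-1}$ are linear in the standard Gaussian vector formed by the $g_B$ and $\zeta_{1:t-1}$. Apply Lemma B.1 to the linear maps that produce $\Pi^\perp_{O_t}\theta_t$ and the vectors $\Pi^\perp_{O_t}L_t^{(k)}y_{1:t-1}$. We obtain $F_j\in\mathrm{span}\{L_t^{(1)},\dots,L_t^{(K)}\}$ and a subspace $S^{(j)}$ of dimension at most $K$.

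Let $\Pi$ project onto the orthogonal complement of $O_t+\sum_jS^{(j)}$. Its rank $\varrho$ is at least $d-d/4-K(K+1)\ge d/2$. By (8), the linear map that produces $\Pi(\theta_t-F_jy_{1:t-1})$ has Frobenius norm at most $\eta\,\alpha a_j$, where $\eta=52K^{5/2}\kappa$.

For $n\ge n_j$, the block $B$ of length $n$ containing $t$ belongs to $\mathcal B$. The columns of this map that correspond to $g_B$, and those that correspond to $\zeta$, give respectively
$$\|\Pi(I-F_jX_n)\|_F\le\eta\sqrt d\quad(n\ge n_j),\qquad\sigma\|\Pi F_j\|_F\le\eta\,\alpha a_j .$$
For $n\le d/a_j^2$, the second inequality and (9) imply
$$\|\Pi F_jX_n\|_F\le4\alpha b^2\,\eta\,a_j\sqrt n\le\eta\sqrt d .$$

**The functionals.** Define $\varphi_n(F)=\mathrm{tr}(\Pi FX_n)/\varrho$. Every $d\times d$ matrix $M$ satisfies $|\mathrm{tr}(\Pi M)|\le\sqrt\varrho\,\|\Pi M\|_F$. Both errors in the statement are thus at most $\sqrt2\,\eta\le1/(8K)$. ∎

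### B.4 Proof of Theorem 2

Start from $h_0=d$. Given $h_k$, put $\varepsilon_k=\sqrt{d/h_k}$, and let $h_{k+1}$ be the least $n\in\mathcal D$ for which $(\varepsilon_k,n)$ is resolved. Stop if there is no such $n$.

A pair $(\varepsilon_k,n)$ with $n\le h_k$ cannot be resolved, since Lemma B.3 would place one number within $1/8$ of both $0$ and $1$. The horizons therefore increase strictly, and we obtain a grid $H=\{h_1,\dots,h_m\}$.

Suppose that $m\ge K+1$. Apply Lemma B.3 to the pairs $(\varepsilon_j,h_{j+1})$, $0\le j\le K$, and form the matrix
$$\Phi_{ji}=\varphi_{h_{i+1}}(F_j),\qquad0\le i,j\le K .$$
If $i\ge j$, then $h_{i+1}\ge h_{j+1}$. If $i<j$, then $h_{i+1}\le h_j=d/\varepsilon_j^2$. So $\Phi$ is entrywise within $1/(8K)$ of the upper triangular matrix $\Phi^0$ of ones, and $\|\Phi-\Phi^0\|_{\mathrm{op}}\le1/4$.

The inverse of $\Phi^0$ has $1$ on the diagonal and $-1$ just above it, so its norm is at most $2$. Hence $\Phi$ has rank $K+1$. But its rows are images under one linear map of elements of a space of dimension at most $K$. This contradiction shows that $m\le K$.

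For $k<m$, minimality shows that $(\varepsilon_k,h_{k+1}/4)$ is not resolved. By (7), $R(\mathcal E;f,V)$ is at least $cK^{-7}\Lambda^{-5}$ times the $k$th gap term of $\Psi_H$.

The pair $(\varepsilon_m,T_0)$ is not resolved either. By (1) and concavity, $V\ge f(1)\ge f(\varepsilon_m)$, so (7) gives the same conclusion for the term $T\varepsilon_m^2$. There are at most $K+1$ terms, and the theorem follows. ∎

**Remark B.1 (Euclidean drift).** Suppose that $\delta_t$ is instead defined as $\|u_t-u_{t-1}\|_2$. Theorem 1 holds unchanged. Replacing $\alpha$ by $\alpha/\sqrt d$ makes each block's contribution to $u$ at most $a/(2\Lambda)$ in Euclidean norm on $\mathcal G$, and preserves every other step. Theorem 2 then holds with an extra factor $1/d$, so the exponents of $T$ and $V$ are the same.

### B.5 Unrestricted forecasters

**Lemma B.4.** *For every forecaster $\mathcal A$, every budget, every $n\in\mathcal D$ and $a=\sqrt{d/n}$,*
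$$R(\mathcal A;f,V)\ge c\,\Lambda^{-5}a^2\min\{T,\,nV/f(a)\}.$$

*Proof.* Use an instance $(a,n,W)$ with $W$ of the largest feasible length. For $t\in W$, let $B$ be the block of length $n$ containing $t$, and define $X_n$ as in Lemma B.3. Given the past and the other block variables, $g_B$ has covariance
$$\Sigma=\Big(I+\frac{\alpha^2}{n\sigma^2}X_n^\top X_n\Big)^{-1}.$$
Since $\alpha\le\sigma$ and $\mathbb EX_n^\top X_n\preceq nI$, Jensen's inequality gives $\mathbb E\,\mathrm{tr}\,\Sigma\ge d/2$. The mean squared error is at least the expected conditional variance, so
$$\mathbb E(\hat y_t-x_t^\top\theta_t)^2\ge\frac{\alpha^2a^2}d\,\mathbb E\,x_t^\top\Sigma x_t\ge\frac{\alpha^2a^2}2 .$$
Now apply Lemma B.2 and (4). ∎

## Appendix C. Optimising the grid

We prove Corollary 4. Put $n_k=h_k/d$ and $\vartheta=1-p/2$. For a grid of size $m$,
$$\frac{\Psi_H}d=\frac N{n_m}+\sum_{k<m}\min\Big\{\frac N{n_k},\ \frac{Vn_{k+1}}{n_k^\vartheta}\Big\},\qquad n_0=1.\tag{10}$$
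Rounding real horizons down into $\mathcal D$ and removing repeats increases (10) by at most a factor $4$, because each remaining gap comes from a consecutive pair of the original horizons.

Let $Y=V^qN^{1-q}$. Since $1-q+\vartheta q=q$, a weighted geometric mean gives
$$\min\Big\{\frac N{n_k},\ \frac{Vn_{k+1}}{n_k^\vartheta}\Big\}\le Y\Big(\frac{n_{k+1}}{n_k}\Big)^q,\tag{11}$$
with equality at $V=V_k:=Nn_k^{\vartheta-1}/n_{k+1}$.

**Part (a).** For the full grid, (10) and (11) give $\Psi_H\le C\Lambda dY$, and Theorem 1 applies. For the lower bound, use Lemma B.4 with the largest $n\in\mathcal D$ such that $n/d\le(N/V)^q$. This gives $R^*(V)\ge c\Lambda^{-5}dY$.

By Theorems 1 and 2, the remaining parts reduce to optimising (10) over grids with $m\le K$.

**Part (b).** Put $G=(N/V)^{\nu_K}\ge1$, and note that $s_{k+1}=1+\vartheta s_k$. With $n_k=G^{s_k}$ and $m=K$, every term of (10) is at most $VG$.

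Conversely, suppose that every term is less than $VG$. If $k<m$ and $n_k\le G^{s_k}$, then $N/n_k\ge N/G^{s_K}=VG$. The second entry of the $k$th minimum must then be less than $VG$, so $n_{k+1}<Gn_k^\vartheta\le G^{s_{k+1}}$. By induction from $n_0=1$, we get $n_m\le G^{s_m}$. Hence $N/n_m\ge VG$, a contradiction.

**Part (c).** Put $\rho=N^{q/(K+q)}$, so that $N^q/\rho^K=\rho^q$. With $n_k=\rho^k$ and $m=K$, every term of (10) is at most $\rho^qY$ for all $V\ge1$. For the gap terms this is (11), and for the first term it follows from $Y\ge N^{1-q}$.

Conversely, take any grid with $m\le K$. If all its consecutive ratios are at most $\rho$, then $n_m\le\rho^K$, and the first term of (10) is at least $\rho^qY$ at $V=1$. Otherwise, let $k$ be the first index with $n_{k+1}>\rho n_k$, so that $n_k\le\rho^K$.

- If $V_k\ge1$, take $V=V_k$, which is at most $N$. Equality in (11) makes the $k$th gap term at least $\rho^qY$.
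- If $V_k<1$, take $V=1$. The $k$th gap term is then $N/n_k\ge\rho^qY$.

In every case, replacing $V$ by $\max\{V,(2\Lambda)^{1-p}\}$ does not decrease (10), and increases $Y$ by at most a factor $2\Lambda$. The optimal ratio is therefore $\rho^q=N^{q^2/(K+q)}$, up to the stated factors. ∎
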